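# Undecidable Outputs in Dataset Generation for Transformer-Based Gröbner Basis Computation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Training data for Transformers that compute Gröbner bases are made backwards: a Gröbner basis $G$ with $n$ elements is padded with zeros to length $m$ and multiplied by random elementary matrices. Kambe, Maeda and Vaccon showed, under a heuristic, that for $m\ge 2n$ the outputs are Zariski dense among the generating systems of $\langle G\rangle$. We prove that, for general $G$, the outputs have no effective description, even up to Zariski closure. Whenever $m\ge n\ge2$ and $m\ge3$, there is a fixed reduced Gröbner basis over $\mathbb Q$ for which no algorithm decides whether a given system is an output, or whether it lies in the closure of the outputs. No computable function bounds the degree of the matrix needed to produce an output. The range of $(n,m)$ is optimal: in every other case the outputs form a decidable set.

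## 1. Introduction

Transformers have been trained to integrate functions [LC19] and to find Lyapunov functions [ACH24]. Solved instances of such problems are expensive, so much of the training data is made by drawing an answer first and building a question for it. The model then sees only questions that the generator can build. To interpret its accuracy, one needs to know which questions these are.

A *Gröbner basis* of a polynomial ideal is a generating set whose leading terms generate the ideal of all leading terms. Kera et al. [KIKVY24] trained Transformers on pairs $(AG,G)$, where $G$ is a Gröbner basis with $n$ elements and $A$ is an $m\times n$ polynomial matrix with a left inverse. Kambe, Maeda and Vaccon [KMV25] enlarged the generator by allowing arbitrary products of elementary matrices. Assuming an irreducibility heuristic, they showed that its outputs are Zariski dense among the generating $m$-tuples of $\langle G\rangle$ when $m\ge2n\ge3$ and the field is Hilbertian. Apart from the heuristic, their theorem places no restriction on $G$. A different generator, for zero-dimensional ideals, was proposed in [KPI+25].

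The outputs form one orbit of a linear group acting on generating tuples, and several such orbits are well understood. The theorems of Quillen and Suslin describe them for principal ideals, with explicit bounds given in [CCD+93]. Murthy [Mur03] studied ideals generated by variables. Guyot [Guy20] showed that a determinant separates the $\mathrm{SL}_2$-orbits of generating pairs of an ideal in a domain. One might therefore hope to replace the heuristic by a computable criterion for a system to be an output, or at least a limit of outputs.

In this paper we show that no such criterion exists, already for $n=2$ and $m=3$, and we determine all pairs $(n,m)$ for which the outputs can be recognized. The proof passes from a counter machine to a linear problem about differential forms. From there it passes to the problem of lifting a $2\times2$ matrix from a hypersurface, and finally to a generating system.

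Several ingredients have earlier sources. Unsolvable problems about differential equations go back to Adler [Adl69], and Umirbaev [Umi15] encoded counter machines in differential ideals. The description of $\mathrm{SK}_1$ of singular curves by differentials is classical [Kru73, GRW89], as is the appearance of forms modulo exact forms in central extensions of current algebras [Kas84]. We also adapt Suslin's $\mathrm K_1$-class of a unimodular row [Sus82] and Knörrer's passage from $h$ to $h-uv$ [Knö87]. A recent undecidability theorem for a different question about polynomial ideals, the containment of a trinomial, is [BHK26].

## 2. Problems and main results

### 2.1 A problem concerning the outputs

Let $R=K[x_1,\dots,x_r]$, let $G\in R^n$, and let $m\ge n$. Write $\mathbb E(m)$ for the group generated by row permutations, row scalings by elements of $K^\times$, and row additions with multipliers in $R$. As in [KMV25], put
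$$\mathcal F=\{F\in R^m\mid\langle F\rangle=\langle G\rangle\},\qquad \mathcal F_0=\Big\{U\binom G0\ \Big|\ U\in\mathbb E(m)\Big\}.$$
Thus $\mathcal F_0$ is the set of possible outputs of their algorithm. Every output has the form $AG$ with $A$ *left regular*, which means that $A$ has a left inverse over $R$.

Let $\mathcal F_{\le D}$ consist of the systems in $\mathcal F$ of degree at most $D$, with the Zariski topology given by their coefficients. We give $\mathcal F$ the topology of the union: a subset is closed if it meets every $\mathcal F_{\le D}$ in a closed subset. We write $\overline{\mathcal F_0}$ for the closure of $\mathcal F_0$ in this topology.

Over $\mathbb Q$, Buchberger's algorithm decides membership in $\mathcal F$. We ask the same of the two smaller sets.

**Problem 2.1.** Given $F\in\mathcal F$, decide whether $F\in\mathcal F_0$ and whether $F\in\overline{\mathcal F_0}$. When $F\in\mathcal F_0$, bound the least degree of a left regular matrix $A$ with $F=AG$.

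### 2.2 Main results

**Theorem 2.2** (Corollary 4.8). *Let $m\ge n\ge2$ and $m\ge3$. In a suitable polynomial ring over $\mathbb Q$ there are*

- *a reduced Gröbner basis $G$, consisting of $n-1$ variables and one further polynomial, and*
- *a computable sequence $(F_\nu)_{\nu\ge1}$ of generating $m$-tuples of $\langle G\rangle$, with $\deg F_\nu=O(\nu)$,*

*and there is an undecidable set $H$ of positive integers, such that over every field $K$ of characteristic zero the following are equivalent:*

1. *$\nu\in H$;*
2. *$F_\nu\in\mathcal F_0$;*
3. *$F_\nu=AG$ for some left regular matrix $A$;*
4. *$F_\nu\in\overline{\mathcal F_0}$.*

**Corollary 2.3.** *Let $G$ be as in Theorem 2.2 and let $K=\mathbb Q$. No set lying between $\mathcal F_0$ and $\overline{\mathcal F_0}$ is decidable. Moreover, for every computable function $f$ there are infinitely many $\nu$ such that $F_\nu$ is an output, but every left regular $A$ with $F_\nu=AG$ has degree greater than $f(\nu)$.*

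*Proof.* A set between $\mathcal F_0$ and $\overline{\mathcal F_0}$ contains $F_\nu$ exactly when $\nu\in H$. This gives the first assertion.

Suppose that the second fails for $f$. After changing finitely many values of $f$, we may assume that every $\nu\in H$ has a left regular $A$ of degree at most $f(\nu)$. Consider the following sentence: there is a matrix $A$ of complex polynomials, of degree at most $f(\nu)$ and of rank $n$ at every point, with $AG=F_\nu$. It is a first-order sentence about $\mathbb C$, so its truth is decidable by quantifier elimination. By the Nullstellensatz, such a matrix is left regular. Theorem 2.2 over $\mathbb C$ shows that the sentence holds exactly for $\nu\in H$, a contradiction. ∎

In contrast, $F_\nu$ and $G$ can always be expressed in terms of each other by matrices of degree $O(\nu)$ (Proposition 3.3). The entire cost comes from requiring a left inverse.

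The next proposition shows that the range of $(n,m)$ in Theorem 2.2 cannot be enlarged.

**Proposition 2.4.** *Let $K=\mathbb Q$. If $n=1$ or $m\le2$, there is an algorithm that decides from $G$ and $F$ whether $F\in\mathcal F_0$.*

*Proof.* The case $m=1$ is trivial. If $n=1$ and $m\ge3$, each $F\in\mathcal F$ is $G$ times a unimodular column. That column is the first column of a matrix in $\mathrm{SL}_m(R)$ by the Quillen–Suslin theorem, and $\mathrm{SL}_m(R)\subset\mathbb E(m)$ by Suslin's stability theorem [Sus77]. Hence $\mathcal F_0=\mathcal F$.

For $m=2$ we use a Euclidean reduction in the spirit of [Coh66]. Fix a monomial order, and consider pairs up to interchanging and rescaling the entries. If $f,g\ne0$ and $\mathrm{LM}(f)\ge\mathrm{LM}(g)$, a *step* replaces $f$ by its remainder $\bar f$ modulo $g$. After a step, either the pair is stationary or its smaller leading monomial has dropped. So the process reaches a final pair $\mathrm{nf}(f,g)$.

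A choice arises only when $f$ and $g$, made monic, have the same leading monomial. The two results $(f-g,g)$ and $(f,g-f)$ then agree after at most one more step. Thus $\mathrm{nf}$ is well defined.

For $g\ne0$ we always have $\mathrm{nf}(f,g)=\mathrm{nf}(\bar f,g)$, because $\bar f=f$ when $f=0$ or $\mathrm{LM}(f)<\mathrm{LM}(g)$. Since $\bar f$ depends only on $f$ modulo $g$, the map $\mathrm{nf}$ is constant on $\mathbb E(2)$-orbits. It separates the orbits because each step is elementary. ∎

Section 3 constructs $G$ and $F_\nu$. Section 4.1 proves that halting computations give outputs. Section 4.2 constructs an invariant that vanishes on $\overline{\mathcal F_0}$ and detects the other computations.

**Remark 2.5.** For $\nu\notin H$, the system $F_\nu$ lies outside $\overline{\mathcal F_0}$. Taking $m\ge2n$, we see that the heuristic cannot be dropped from [KMV25, Theorem 2.3], and that no stronger lower bound on $m$ in terms of $n$ can replace it.

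**Remark 2.6.** Our $G$ has the form of a shape position basis whose last polynomial depends on parameters, so its ideal has positive dimension. We make no undecidability claim for the zero-dimensional bases used in the experiments of [KIKVY24], or for fields of positive characteristic.

## Notation and convention

- Rings are commutative $\mathbb Q$-algebras. Unadorned tensor and exterior products are over $\mathbb Q$.
- $\Omega_A$ is the module of Kähler differentials of $A$ over $\mathbb Q$. The exact forms $dA=\{da\mid a\in A\}$ form a $\mathbb Q$-subspace.
- $E_n$ is the identity matrix. The row addition matrices $e_{12}(a)$ and $e_{21}(a)$, for $a\in A$, generate the subgroup $\mathrm{EL}_2(A)$ of $\mathrm{SL}_2(A)$.
- $\mathrm K_i$ denotes algebraic K-theory. A subscript $T$ denotes base change from $\mathbb Q$ to a ring $T$.

## 3. Algorithm for constructing the systems

### 3.1 Counter machines and differential forms

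A *two-counter machine* has counters $x,y$ with non-negative integer values, and finitely many states $0,1,2,\dots$. It halts in state $0$. Each state $i\ge1$ acts on one counter $\xi_i\in\{x,y\}$, and we write $\zeta_i$ for the other counter. There are two kinds of states.

- An *increment* adds one to $\xi_i$ and passes to a state $i'$.
- A *test* subtracts one from $\xi_i$ and passes to a state $i'$ if $\xi_i$ is positive. Otherwise it passes to a state $i''$.

Let $H$ be the set of $\nu\ge1$ for which the machine halts when started in state $1$ with counters $(\nu,0)$. By Minsky's theorem [Min67, §14.1], there is a machine for which $H$ is undecidable. We fix one.

Let $B$ be the polynomial ring over $\mathbb Q$ in $x,y,\beta$, a variable $\epsilon_i$ for each state $i\ge1$, and a variable $\eta_i$ for each test. Put $\epsilon_0=0$ and
$$\mu_i=\epsilon_i-\xi_i\epsilon_{i'}\quad\text{(increments)},\qquad \mu_i=\xi_i\epsilon_i-\epsilon_{i'},\quad\rho_i=\epsilon_i-\epsilon_{i''}\quad\text{(tests)}.$$
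Let $\psi_1=1$, and let $\psi_2,\dots,\psi_k$ be the list
$$\mu_i,\ \ \beta\mu_i\quad(\text{all }i\ge1),\qquad \beta\rho_i,\ \ \eta_i,\ \ \rho_i+\zeta_i\eta_i,\ \ \beta\eta_i\quad(\text{tests}).$$
Define a $\mathbb Q$-subspace of $\Omega_B$ and a sequence of forms by
$$W=\sum_{l=1}^k\psi_l\,dB,\qquad\omega_\nu=x^\nu\epsilon_1\,d\beta .$$

**Lemma 3.1.** *We have $\omega_\nu\in W$ if and only if $\nu\in H$.*

*Proof.* Encode state $i$ with counters $(a,b)$ by $x^ay^b\epsilon_i$. The differences between a configuration and its successor span
$$L=\sum_i\mathbb Q[x,y]\,\mu_i+\sum_{\text{tests}}\mathbb Q[\zeta_i]\,\rho_i .$$
If $\nu\in H$, then $x^\nu\epsilon_1\in L$ by telescoping. The linear functional that is $1$ on configurations that run forever, and $0$ on the others, vanishes on $L$. So $x^\nu\epsilon_1\in L$ if and only if $\nu\in H$.

For $b\in\mathbb Q[x,y]$ we have $b\mu_i\,d\beta=\mu_i\,d(\beta b)-\beta\mu_i\,db$. For $b\in\mathbb Q[\zeta_i]$ with antiderivative $\tilde b\in\mathbb Q[\zeta_i]$ we have
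$$b\rho_i\,d\beta=\eta_i\,d(-\zeta_i\beta b)+(\rho_i+\zeta_i\eta_i)\,d(\beta b)+\beta\eta_i\,d\tilde b-\beta\rho_i\,db .$$
Hence $L\,d\beta\subset W$.

Conversely, let $\omega_\nu=\sum\psi_l\,db_l$. Give the $\epsilon_i$, the $\eta_i$ and their differentials degree one, and give $x,y,\beta$ degree zero. Keeping the part of degree one, we may assume that $b_1$ is homogeneous of degree one and that $b_l\in\mathbb Q[x,y,\beta]$ for $l\ge2$. The coefficients of $d\epsilon_i$ and $d\eta_i$ then give $b_1=0$.

For a test $i$, let $b,b',b''$ be the polynomials $b_l$ attached to $\eta_i$, $\rho_i+\zeta_i\eta_i$ and $\beta\eta_i$. The coefficient of $\eta_i$ gives $db+\zeta_i\,db'+\beta\,db''=0$. Apply $d$ and read off the coefficient of $dx\wedge dy$. This gives $\partial b'/\partial\xi_i=0$, so $b'\in\mathbb Q[\zeta_i,\beta]$.

Finally, take the coefficient of $d\beta$ in $\omega_\nu=\sum\psi_l\,db_l$, and set $\beta$ and all $\eta_i$ to zero. The result shows that $x^\nu\epsilon_1\in L$. ∎

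### 3.2 A family of plane curves

We now store all the $\psi_l$ in a single polynomial. Put $s=k+2$ and $q=2s+1$, and set $\psi_i=0$ for $k<i\le q$. Define
$$P=B[t],\qquad S=P/(t^{2s}),\qquad Q=P[z],\qquad\mathfrak n=(t,z)Q,$$
$$\phi_i=i\,t+\psi_i\,t^{s+1},\qquad h=\prod_{i=1}^q(z-\phi_i),\qquad h_i=\frac h{z-\phi_i}.$$
The hypersurface $h=0$ is the union of the $q$ *sheets* $z=\phi_i$. We write $a|_i$ for the restriction of a polynomial, matrix or form to the $i$-th sheet. Then $h_i|_j=0$ for $j\ne i$, and
$$\delta_i:=h_i|_i=t^{2s}c_i,\qquad c_i=\prod_{j\ne i}\big(i-j+(\psi_i-\psi_j)t^s\big).$$
In $S$ we have $c_i^{-1}=\pi_i+\pi_i't^s$, where $\pi_i=\prod_{j\ne i}(i-j)^{-1}$ and $\pi_i'$ is a $\mathbb Q$-linear combination of the $\psi_l$.

Restriction to the sheets gives a map $\mathbf r:\Omega_Q\to(\Omega_S/dS)^q$. For $\omega\in\Omega_B$, put
$$[\omega]=(t^{2s-1}\omega,0,\dots,0)\in(\Omega_S/dS)^q.$$

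**Proposition 3.2.**

1. *If $\omega\in W$, then $[\omega]=\mathbf r\big(\sum_j a_j\,db_j\big)$ for finitely many $a_j,b_j\in\mathfrak n$.*
2. *There is a $\mathbb Q$-linear map $\Lambda:(\Omega_S/dS)^q\to\Omega_B/W$ such that $\Lambda\circ\mathbf r=0$ and $\Lambda[\omega]=\pi_1\omega$ for all $\omega\in\Omega_B$.*

*Proof.* Write a form on $P$ as $\alpha+a\,dt$ with $\alpha\in\Omega_B[t]$, and put
$$J(\alpha+a\,dt)=\alpha-d_B\int_0^ta\,dt,$$
where $d_B$ acts on the coefficients of the powers of $t$. The map $J$ changes a form by an exact form, and $J(dP)=dB$. Since $\Omega_S/dS=\Omega_P/(dP+t^{2s}\Omega_P)$, it identifies $\Omega_S/dS$ with $(\Omega_B\otimes_BS)/dB$. For $b\in B$ and $0\le j\le l$, expanding $\phi_i^j$ gives
$$J\big((b\,t^{l-j}z^j\,dt)|_i\big)\equiv-\frac{i^j\,t^{l+1}}{l+1}\,db-\frac{j\,i^{j-1}\,t^{l+s+1}}{l+s+1}\,d(b\psi_i)\pmod{t^{2s}}.\tag{3.1}$$

(1) The sums $\sum a_j\,db_j$ with $a_j,b_j\in\mathfrak n$ form a vector space. It contains $\mathfrak n^2\Omega_B$, because $ab\,df=a\,d(fb)-fa\,db$. Let $M$ be its image under $\mathbf r$.

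For $\alpha\in\Omega_B$ and $0\le j\le q-2$, the form $t^{2s-1-j}z^j\alpha$ restricts to $(i^jt^{2s-1}\alpha)_i$. The vectors $(i^j)_i$ span the hyperplane of $\mathbb Q^q$ orthogonal to $(\pi_i)_i$. Therefore, modulo $M$, an entry $t^{2s-1}\alpha$ can be moved from any sheet to the first, at the cost of a nonzero rational factor.

For $1\le j\le k$, apply (3.1) to the form
$$b\,t^{k-j}z^j\,dt+\frac{t^{k+1-j}z^j}{k+1}\,db .$$
Since $k+s+1=2s-1$, its restriction to the $i$-th sheet has the class of $j\,i^{j-1}t^{2s-1}\alpha_i(b)$, where
$$\alpha_i(b)=\frac{\psi_i\,db}{s-1}-\frac{d(b\psi_i)}{2s-1}.$$
This vanishes for $i>k$, and the matrix $(j\,i^{j-1})_{1\le i,j\le k}$ is invertible. We can thus isolate each sheet $i\le k$, and we obtain $[\alpha_i(b)]\in M$. As $\psi_1=1$, the form $\alpha_1(b)$ is a nonzero rational multiple of $db$. Hence the forms $\alpha_i(b)$ span $W$.

(2) Let $\Lambda(\alpha_1,\dots,\alpha_q)$ be the coefficient of $t^{2s-1}$ in $\sum_ic_i^{-1}J\alpha_i$, taken modulo $W$. This is well defined because $c_i^{-1}db$ has no such term for $b\in B$. Clearly $\Lambda[\omega]=\pi_1\omega$.

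Integration in $z$ shows that $\Omega_Q=dQ+Q\,\Omega_B+Q\,dt$. For $a\in Q$, Lagrange interpolation identifies $\sum_ia|_i/\delta_i$ with the coefficient of $z^{q-1}$ in the remainder of $a$ modulo $h$. This coefficient lies in $P$, so $\sum_ic_i^{-1}a|_i=0$ in $S$. Hence $\Lambda\circ\mathbf r$ vanishes on $Q\,\Omega_B$.

For $Q\,dt$, multiply (3.1) by $\pi_i+\pi_i't^s$. The first term contributes rational multiples of $db$ and $\pi_i'\,db$. The second term is divisible by $t^s$, so it contributes only a rational multiple of $d(b\psi_i)$. All of these lie in $W$. ∎

### 3.3 The Gröbner basis and the systems

The elements $t$ and $c_1\cdots c_q$ generate the unit ideal of $P$. Fix $\chi\in P$ with $\chi\equiv1\bmod t^{2s}$ and $\chi\equiv0\bmod c_1\cdots c_q$. For $a,b\in\mathfrak n$, put
$$\mathrm{ex}(a)=\sum_{j=0}^{2s-1}\frac{(\chi a)^j}{j!},\qquad\Delta(a)=e_{12}(\mathrm{ex}(a))\,e_{21}(-\mathrm{ex}(-a))\,e_{12}(\mathrm{ex}(a))\begin{pmatrix}0&-1\\1&0\end{pmatrix},$$
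$$C(a,b)=\Delta(a)\Delta(b)\Delta(a)^{-1}\Delta(b)^{-1}\in\mathrm{EL}_2(Q).$$
We have $C(a,b)|_i=C(a|_i,b|_i)$, with $a|_i,b|_i\in tP$.

For $a\in tP$, the matrix $\Delta(a)$ reduces to $\mathrm{diag}(e^a,e^{-a})$ modulo $t^{2s}$, and to $E_2$ modulo each $c_i$. Hence $C(a,b)\equiv E_2\bmod\delta_i$ for $a,b\in tP$.

Put $\gamma_\nu=t^sx^\nu\epsilon_1$ and $\gamma'=t^{s-1}\beta$. Then
$$J(\gamma_\nu\,d\gamma')=t^{2s-1}\omega_\nu',\qquad\omega_\nu':=\omega_\nu-\frac{s-1}{2s-1}\,d(x^\nu\epsilon_1\beta)\equiv\omega_\nu\pmod W.\tag{3.2}$$

Now fix $m\ge n\ge2$ with $m\ge3$, and put $p=\max(m-n-1,0)$. Adjoin variables $u_1,\dots,u_p$, $v_1,\dots,v_p$ and $w_1,\dots,w_{n-1}$ to $Q$, and let $R$ be the resulting polynomial ring over $K$. Define
$$G=(w_1,\dots,w_{n-1},g)^T,\qquad g=h-\sum_{l=1}^pu_lv_l .$$
This is a reduced Gröbner basis for any lexicographic order beginning with $w_1>\dots>w_{n-1}>z$. It is also a regular sequence.

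**Algorithm 1** (input $\nu\ge1$; output $F_\nu$).

1. Compute the matrix
$$\sigma_\nu=E_2+h_1\,\frac{C(\gamma_\nu,\gamma')-E_2}{\delta_1}\in Q^{2\times2}.$$
2. If $m=n$, put $A_\nu=\mathrm{diag}(\sigma_\nu,E_{n-2})$.
3. If $m>n$, let $\mathbf a_\nu$ be the first column of $\sigma_\nu$ followed by $u_1,\dots,u_p$, and put $A_\nu=\mathrm{diag}(\mathbf a_\nu,E_{n-1})\in R^{m\times n}$.
4. Return $F_\nu=A_\nu G$.

**Proposition 3.3.** *The system $F_\nu$ generates $\langle G\rangle$. More precisely, $G=A_\nu'F_\nu$ for a matrix $A'_\nu$, and both $A_\nu$ and $A_\nu'$ have degree $O(\nu)$.*

*Proof.* The matrix $\sigma_\nu$ has degree $O(\nu)$. It restricts to $C(\gamma_\nu,\gamma')$ on the first sheet and to $E_2$ on the others. Thus $\det\sigma_\nu\equiv1\bmod h$.

If $m=n$, the adjugate of $\sigma_\nu$ recovers $w_1$ and $w_2$ from the first two entries of $F_\nu$, up to multiples of $g=h$. If $m>n$, it recovers $w_1$ up to a multiple of
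$$hw_1=w_1g+\sum_lv_l\,(u_lw_1),\tag{3.3}$$
which is a combination of the later entries. The other elements of $G$ are themselves entries of $F_\nu$. ∎

## 4. Undecidability of the outputs

### 4.1 Algebraic aspects of $\mathcal F_0$

We show that $\sigma_\nu$ lifts from $Q/(h)$ to $\mathrm{SL}_2(Q)$ when $\nu\in H$. Stable K-theory would give this only after enlarging the matrix, so we work with a central extension of $\mathrm{EL}_2(S)$.

Let $N=tS$, and let $\mathfrak g=\mathfrak{sl}_2(\mathbb Q)\otimes N$, a nilpotent Lie algebra over $\mathbb Q$. Write $\mathsf e_+,\mathsf e_-,\mathsf e_0$ for the standard basis of $\mathfrak{sl}_2$, with $\mathsf e_0=\mathrm{diag}(1,-1)$. The group $\mathrm{EL}_2(B)$ acts on $\mathfrak g$ by conjugation. Let $\Theta$ be its space of coinvariants in the Lie algebra homology $H_2(\mathfrak g)$.

**Lemma 4.1.** *If $a_j,b_j\in N$ and $\sum a_j\,db_j\in dS$, then the cycle $\sum\mathsf e_0a_j\wedge\mathsf e_0b_j$ vanishes in $\Theta$.*

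*Proof.* Define $\mathrm{Tr}:\bigwedge^2\mathfrak g\to\bigwedge^2N$ by $\mathsf xa\wedge\mathsf yb\mapsto\mathrm{tr}(\mathsf{xy})\,a\wedge b$. Its kernel is a sum of irreducible representations of $\mathrm{SL}_2(\mathbb Q)$ of dimensions $3$ and $5$. No subrepresentation of the kernel has nonzero coinvariants, so every cycle in the kernel vanishes in $\Theta$.

The cycle $\mathsf e_0a\wedge\mathsf e_0b$ has trace $2a\wedge b$, so $\mathrm{Tr}$ is surjective on cycles. Hence there is a linear map $\theta:\bigwedge^2N\to\Theta$ that sends the trace of each cycle to its class. We write $\theta(a,b)$ for $\theta(a\wedge b)$.

Up to sign, the boundary of $\mathsf e_+a\wedge\mathsf e_-b\wedge\mathsf e_0c$ is
$$\mathsf e_0ab\wedge\mathsf e_0c+2\,\mathsf e_-bc\wedge\mathsf e_+a+2\,\mathsf e_+ca\wedge\mathsf e_-b.$$
Taking its trace gives
$$\theta(ab,c)+\theta(bc,a)+\theta(ca,b)=0.\tag{4.1}$$

If $\sum a_lb_l=0$ with $a_l,b_l\in N$, then $\sum\mathsf e_+a_l\wedge\mathsf e_0b_l$ is a cycle of trace zero. For $f\in B$, conjugation by $e_{21}(f)$ sends $\mathsf e_+$ to $\mathsf e_+-f\mathsf e_0-f^2\mathsf e_-$, and $\mathsf e_0$ to $\mathsf e_0+2f\mathsf e_-$. The conjugated cycle has trace $2\sum(a_l\wedge fb_l-fa_l\wedge b_l)$, and its class is still zero. Consequently
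$$\theta'\Big(\sum a_lb_l,\ f\Big):=\sum\big(\theta(a_l,fb_l)-\theta(fa_l,b_l)\big)$$
is well defined on $N^2\times B$.

Using the factorizations $a\cdot fb$ and $f'a\cdot b$, we find that
$$\theta'(ab,ff')=\theta'(abf,f')+\theta'(abf',f).$$
So $\theta'$ induces a $\mathbb Q$-linear map on $N^2\otimes_B\Omega_B$. Since $\Omega_B$ is free, this space embeds in $N\otimes_B\Omega_B$. Extend $\theta'$ to the larger space $\mathbb Q$-linearly in any way.

Define an alternating form on $S=B\oplus N$ by
$$\Psi(f+a,\ f'+b)=\theta(a,b)+\theta'(a\,df')-\theta'(b\,df).$$
It satisfies the identity (4.1) on all of $S$. For three arguments in $N$, this is (4.1) itself. For two, it is the definition of $\theta'$. For one, it is the Leibniz rule in $\Omega_B$. For none, all terms vanish.

Thus $\Psi(c,ab)=\Psi(ca,b)+\Psi(cb,a)$ for all $a,b,c\in S$, and also $\Psi(1,b)=0$. It follows that $a\,db\mapsto\Psi(a,b)$ is well defined on $\Omega_S/dS$. Hence $\sum\theta(a_j,b_j)=0$. ∎

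We transfer this to groups by the following comparison theorem.

**Theorem 4.2** ([SW92, §5]; for integral coefficients see [HMR75, Chapter I]). *Let $\mathfrak g$ be a nilpotent Lie algebra over $\mathbb Q$, and let $\exp\mathfrak g$ be the corresponding uniquely divisible nilpotent group. There is an isomorphism $H_2(\exp\mathfrak g,\mathbb Z)\cong H_2(\mathfrak g)$, natural in $\mathfrak g$.*

**Proposition 4.3.** *Let $a_j,b_j\in tP$, and suppose that $\sum a_j\,db_j$ vanishes in $\Omega_S/dS$. For each $i$ there is a matrix $U_i(\tau)\in\mathrm{SL}_2(P[\tau])$ with*
$$U_i(0)=E_2,\qquad U_i(\delta_i)=\prod_jC(a_j,b_j).$$

*Proof.* Let
$$\Gamma=\{U(\delta_i)\mid U\in\mathrm{SL}_2(P[\tau]),\ U(0)=E_2\}.$$
This is a normal subgroup of $\mathrm{SL}_2(P)$, and its elements are congruent to $E_2$ modulo $\delta_i$.

For a column $\mathbf y=(y_1,y_2)^T$, put $\mathrm{tv}(a,\mathbf y)=E_2+a\,\mathbf y\,(-y_2,y_1)$. This matrix has determinant one, and $V\,\mathrm{tv}(a,\mathbf y)\,V^{-1}=\mathrm{tv}(a,V\mathbf y)$ for $V\in\mathrm{SL}_2(P)$. If $V\equiv E_2\bmod\delta_i$, write $V\mathbf y=\mathbf y+\delta_i\mathbf y'$. The commutator of $V$ and $\mathrm{tv}(a,\mathbf y)$ is then the value at $\tau=\delta_i$ of
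$$\mathrm{tv}(a,\mathbf y+\tau\mathbf y')\,\mathrm{tv}(-a,\mathbf y),$$
so it lies in $\Gamma$. The row addition matrices have the form $\mathrm{tv}(a,\mathbf y)$. Therefore
$$\mathrm{EL}_2(P)/(\mathrm{EL}_2(P)\cap\Gamma)\longrightarrow\mathrm{EL}_2(P/\delta_i)=\mathrm{EL}_2(S)\times\mathrm{EL}_2(P/c_i)$$
is a central extension. Restrict it to the first factor.

A central extension determines a homomorphism from $H_2$ of the quotient to the kernel. This homomorphism sends the class of a commuting pair to the commutator of any two lifts.

The group $\exp\mathfrak g$ consists of the matrices in $\mathrm{SL}_2(S)$ congruent to $E_2$ modulo $N$. Their diagonal entries are units, so they lie in $\mathrm{EL}_2(S)$. Inner automorphisms act trivially on homology. By Theorem 4.2, the map $H_2(\exp\mathfrak g,\mathbb Z)\to H_2(\mathrm{EL}_2(S),\mathbb Z)$ therefore factors through $\Theta$.

By naturality for maps from the abelian Lie algebra $\mathbb Q^2$, the commuting pair $\exp(\mathsf e_0a),\exp(\mathsf e_0b)$ corresponds to a fixed rational multiple of $\mathsf e_0a\wedge\mathsf e_0b$. The matrices $\Delta(a)$ and $\Delta(b)$ lift this pair. Lemma 4.1 now gives $\prod_jC(a_j,b_j)\in\Gamma$. ∎

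**Proposition 4.4.** *If $\nu\in H$, then $F_\nu\in\mathcal F_0$.*

*Proof.* By Lemma 3.1 and (3.2), we have $\omega_\nu'\in W$. Proposition 3.2 gives $a_j,b_j\in\mathfrak n$ with
$$\mathbf r\Big(\sum a_j\,db_j\Big)=(\gamma_\nu\,d\gamma',0,\dots,0).$$
Put $U=\prod_jC(a_j,b_j)\in\mathrm{SL}_2(Q)$.

We have $C(a,b)^{-1}=C(b,a)$, and $b\,da\equiv-a\,db$ modulo exact forms. So Proposition 4.3 applies to $\sigma_\nu|_i\,(U|_i)^{-1}$ for every $i$, and writes it as $U_i(\delta_i)$ with $U_i(0)=E_2$. The matrix
$$\tilde\sigma=U_1(h_1)\cdots U_q(h_q)\,U\in\mathrm{SL}_2(Q)$$
agrees with $\sigma_\nu$ on every sheet. Hence $\tilde\sigma\equiv\sigma_\nu\bmod h$.

Row additions now replace $\sigma_\nu$ by $\tilde\sigma$ in the first two entries of $F_\nu$. They use the entry $g=h$ if $m=n$, and (3.3) if $m>n$. Next multiply by $\mathrm{diag}(\tilde\sigma^{-1},E_{m-2})$, which lies in $\mathbb E(m)$ by Suslin's theorem because $m\ge3$. If $m=n$, the result is $G$. If $m>n$, it is
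$$(w_1,\,0,\,u_1w_1,\dots,u_pw_1,\,w_2,\dots,w_{n-1},\,g)^T,$$
which row additions and permutations reduce to $\binom G0$. ∎

### 4.2 Geometric aspects of $\overline{\mathcal F_0}$

We use four standard facts from K-theory.

**(K1)** If $Y$ is a regular separated Noetherian scheme and $Y'\to Y$ is a Zariski-locally trivial bundle of affine spaces, then $\mathrm K_*(Y)\cong\mathrm K_*(Y')$ [Qui73, §7].

**(K2)** An ideal $\mathfrak a$ of a ring $A$ gives a natural exact sequence
$$\mathrm K_2(A)\to\mathrm K_2(A/\mathfrak a)\to\mathrm K_1(A,\mathfrak a)\to\mathrm K_1(A)\to\mathrm K_1(A/\mathfrak a).$$
If two matrices in $\mathrm{EL}_2(A)$ reduce to $\mathrm{diag}(a,a^{-1})$ and $\mathrm{diag}(b,b^{-1})$, then their commutator represents the image of the symbol $\{a,b\}^{\pm2}$ [Mil71, §§6, 8].

**(K3)** Let $A=A_0\oplus\mathfrak a$, with $A_0$ a $\mathbb Q$-subalgebra and $\mathfrak a$ a nilpotent ideal. Then $\mathrm K_1(A)=\mathrm K_1(A_0)\oplus(1+\mathfrak a)$. There is a natural homomorphism $\mathrm K_2(A)/\mathrm K_2(A_0)\to\Omega_A/dA$ that sends $\{e^a,e^b\}$ to $a\,db$ for $a,b\in\mathfrak a$. This is due to Bloch [Blo75] for local $A_0$, and to Maazen and Stienstra [MS77, §3.12] in general.

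**(K4)** K-theory with supports has products, excision, and localization sequences natural under pullback [TT90]. For a Noetherian affine scheme $Y$, excision into $\mathbb P^p_Y$ followed by direct image gives a map
$$\mathrm K_1(\mathbb A^p_Y\text{ on }u=0)\to\mathrm K_1(Y),$$
natural in $Y$. It sends $\alpha\cdot\mathrm{Kos}(u)$ to $\alpha$, where $\alpha\in\mathrm K_1(Y)$ and $\mathrm{Kos}(u)$ is the Koszul complex of the coordinates $u=(u_1,\dots,u_p)$.

Below, $T$ is any regular Noetherian $\mathbb Q$-algebra. Allowing $T$ to vary is what controls the Zariski closure. Put $\mathcal O=Q/(h)$.

**Lemma 4.5.** *There is a homomorphism*
$$\lambda_T:\mathrm K_1(\mathcal O_T)/\mathrm K_1(T)\to(\Omega_B/W)\otimes T,$$
*natural in $T$, with $\lambda_{\mathbb Q}(\sigma_\nu)=\pm2\pi_1\omega_\nu$.*

*Proof.* Embed $\mathcal O$ in $P^q$ by restriction to the sheets. Put
$$\mathfrak c=t^{2s}P^q,\qquad\mathcal O'=\mathcal O+\mathfrak c,\qquad\bar{\mathcal O}=\mathcal O'/\mathfrak c\subset S^q .$$
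The ring $\bar{\mathcal O}$ is a quotient of $Q$. It is the direct sum of $B$ and the nilpotent image of $\mathfrak n$. By (K3), the map $\mathrm K_1(\bar{\mathcal O}_T)\to\mathrm K_1(S_T)^q$ is injective.

Represent a class by the unique $\alpha\in\mathrm K_1(\mathcal O_T)$ that vanishes at the origin. Every sheet is an affine space through the origin, so $\alpha$ vanishes in $\mathrm K_1(P_T)^q$ by (K1). It therefore vanishes in $\mathrm K_1(\bar{\mathcal O}_T)$. By (K2), its image in $\mathrm K_1(\mathcal O'_T)$ lifts to $\mathrm K_1(\mathcal O_T',\mathfrak c_T)$, uniquely up to the image of $\mathrm K_2(\bar{\mathcal O}_T)$. Send a lift to
$$\mathrm K_1(P_T^q,\mathfrak c_T)\cong\big(\mathrm K_2(S_T)/\mathrm K_2(B_T)\big)^q,$$
where the isomorphism comes from (K1) and (K2).

Apply (K3) and pass to differentials relative to $T$. This gives an element of $(\Omega_S/dS)^q\otimes T$. By naturality, another lift changes it by an element of $\mathbf r(\Omega_Q)\otimes T$. So its image under the map $\Lambda\otimes T$ of Proposition 3.2 is well defined, and we call it $\lambda_T(\alpha)$.

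The matrix $\sigma_\nu$ is congruent to $E_2$ modulo $\mathfrak c$, so it represents its own lift. By (K2), it gives $\{e^{\gamma_\nu},e^{\gamma'}\}^{\pm2}$ on the first sheet and the trivial element on the others. The stated value follows from (K3) and (3.2). ∎

Let $X$ be the $\mathbb Q$-scheme defined by $G$, so that $X=\operatorname{Spec}Q[u,v]/(g)$. Let $\mathbb V\subset\mathbb A^{mn}$ be the variety of $m\times n$ matrices of rank $n$. The matrix $A_\nu$ defines a morphism $X\to\mathbb V$.

**Lemma 4.6.** *There are a homomorphism*
$$\Phi_T:\mathrm K_1(X_T)/\mathrm K_1(T)\to\mathrm K_1(\mathcal O_T)/\mathrm K_1(T),$$
*natural in $T$, and a class $\kappa\in\mathrm K_1(\mathbb V)$, such that $\Phi_{\mathbb Q}(A_\nu^*\kappa)$ is the class of $\sigma_\nu$ for every $\nu$.*

*Proof.* If $p=0$, then $X=\operatorname{Spec}\mathcal O$, and we let $\Phi_T$ be the identity.

Let $p\ge1$. The map $u:X_T\to\mathbb A^p_T$ has a section, given by setting all other coordinates to zero. So the localization sequence of $\{u=0\}$ in $\mathbb A^p_T$ is a direct summand of the one in $X_T$. Over $u_l\ne0$ we can solve $g=0$ for $v_l$, so the map is a bundle of affine spaces over $u\ne0$. By (K1), the terms for the open set vanish in the complementary summand. Hence
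$$\mathrm K_1(X_T)/\mathrm K_1(T)\cong\mathrm K_1(X_T\text{ on }u=0)\big/\mathrm K_1(\mathbb A^p_T\text{ on }u=0).$$
The subscheme $v=0$ of $X_T$ is $\mathbb A^p_{\mathcal O_T}$. Restricting to it and applying (K4) defines $\Phi_T$.

If $m=n$, then $\mathbb V=\mathrm{GL}_n$, and we let $\kappa$ be the class of the tautological matrix.

Let $m>n$, and put $\mathbb U=\mathbb A^{p+2}\setminus0$. The first column makes $\mathrm{SL}_2$ a bundle of affine lines over $\mathbb A^2\setminus0$. So the class of the tautological matrix descends to a class $\kappa_2\in\mathrm K_1(\mathbb A^2\setminus0)$. By excision, the product $\kappa_2\cdot\mathrm{Kos}(u)$ on $(\mathbb A^2\setminus0)\times\mathbb A^p$ defines a class on $\mathbb U$ with support in $u=0$. Let $\kappa'\in\mathrm K_1(\mathbb U)$ be its image; for $p=0$ this is just $\kappa_2$.

Pull the supported class back along $\mathbf a_\nu:X\to\mathbb U$ and restrict it to $v=0$. The result is the class of $\sigma_\nu$ times $\mathrm{Kos}(u)$. Thus $\Phi_{\mathbb Q}(\mathbf a_\nu^*\kappa')$ is the class of $\sigma_\nu$.

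It remains to write $\kappa'=\iota^*\kappa$, where $\iota(\mathbf a)=\mathrm{diag}(\mathbf a,E_{n-1})$. Let $\Sigma=\mathbb A^{mn}\setminus\mathbb V$, with its reduced structure. Where the lower right $(n-1)\times(n-1)$ block is invertible, $\Sigma$ is the smooth subvariety cut out by the $p+2$ entries of the Schur complement. These entries pull back under $\iota$ to the coordinates of $\mathbb A^{p+2}$. So the structure sheaf of $\Sigma$ pulls back to the generator of $\mathrm K_0(\mathbb A^{p+2}\text{ on }0)=\mathbb Z$.

This sheaf has rank zero, so its class vanishes in $\mathrm K_0(\mathbb A^{mn})=\mathbb Z$. It is therefore the boundary of a class in $\mathrm K_1(\mathbb V)$. The exact sequence
$$\mathbb Q^\times\to\mathrm K_1(\mathbb U)\to\mathrm K_0(\mathbb A^{p+2}\text{ on }0)$$
now shows that $\iota^*:\mathrm K_1(\mathbb V)\to\mathrm K_1(\mathbb U)$ is surjective. ∎

Let $I$ be the ideal generated by $G$ over $\mathbb Q$, and let $F=AG$ be an $m$-tuple generating $I_T$. Since $G$ is a regular sequence, it is a basis of $I_T/I_T^2$. So $A$ modulo $I_T$ depends only on $F$, and it defines a morphism $\bar A:X_T\to\mathbb V$. Put
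$$\mathrm{inv}_T(F)=\lambda_T\big(\Phi_T(\bar A^*\kappa)\big)\in(\Omega_B/W)\otimes T .$$
This is natural in $T$, and Lemmas 4.5 and 4.6 give
$$\mathrm{inv}_K(F_\nu)=\pm2\pi_1\,\omega_\nu\otimes1.\tag{4.2}$$

**Theorem 4.7.** *Let $K$ have characteristic zero. The set $\mathcal Z=\{F\in\mathcal F\mid\mathrm{inv}_K(F)=0\}$ is closed in $\mathcal F$, and it contains $AG$ for every left regular matrix $A$.*

*Proof.* If $A$ is left regular, then $\bar A$ extends to a morphism $\mathbb A^r_K\to\mathbb V$. By (K1), the class $\bar A^*\kappa$ comes from $\mathrm K_1(K)$. Hence $AG\in\mathcal Z$.

Fix $D$, and consider the affine space of $m$-tuples in $I_K$ of degree at most $D$. Let $Y$ be an irreducible component of the closure of $\mathcal Z\cap\mathcal F_{\le D}$ in this space, and let $F\in Y(K)\cap\mathcal F$. We must show that $F\in\mathcal Z$.

Let $\mathbf F$ be the universal tuple over $Y$. For a morphism $\operatorname{Spec}T\to Y$, Nakayama's lemma shows that $\mathbf F$ generates $I_T$ if and only if it generates the ideal in every fibre. By Chevalley's theorem, applied to the support of the module $I_{K[Y]}/\langle\mathbf F\rangle$, the points of $Y$ with this property form a constructible set. That set is dense, so it contains a nonempty smooth affine open subset $Y^\circ=\operatorname{Spec}T$.

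In a basis of $\Omega_B/W$, the coordinates of $\mathrm{inv}_T(\mathbf F)$ are regular functions on $Y^\circ$. They vanish on the dense set $\mathcal Z\cap Y^\circ$, so they are zero.

Choose a smooth connected affine curve over $\bar K$, with a morphism to $Y$ that sends one point to $F$ and all other points into $Y^\circ$. The tuple $\mathbf F$ generates the ideal in every fibre over this curve, including the special fibre, because $F\in\mathcal F$. Its invariant is therefore defined over the whole curve. It vanishes away from one point, hence everywhere. Thus $\mathrm{inv}_{\bar K}(F)=0$, and so $\mathrm{inv}_K(F)=0$. ∎

**Corollary 4.8** (Theorem 2.2). *For the basis $G$ and the systems $F_\nu$ of Section 3.3, conditions (1)–(4) of Theorem 2.2 are equivalent over every field of characteristic zero.*

*Proof.* Proposition 4.4 shows that (1) implies (2), and (2) implies both (3) and (4). By Theorem 4.7, the set $\mathcal Z$ contains all left regular multiples of $G$, and it contains $\overline{\mathcal F_0}$. So each of (3) and (4) gives $\mathrm{inv}_K(F_\nu)=0$. Then $\omega_\nu\in W$ by (4.2), and $\nu\in H$ by Lemma 3.1. ∎

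**Remark 4.9.** The construction uses at most $r_0+2m$ variables, where $r_0$ depends only on the chosen machine. We have not determined the least number of variables for which $\mathcal F_0$ can be undecidable.
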